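\documentclass[conference]{IEEEtran}
\usepackage{cite,amssymb,amsmath,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cs}{\mathsf{C}_{\mathrm{s}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Secrecy Capacity of Diffusion-Based Molecular Timing Channels\\ with Finite Particle Lifetime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When diffusing particles never decay, or decay exponentially, an eavesdropper who is nearer to the transmitter can simulate everything the intended receiver sees. We show that this fails in the diffusion-based molecular timing (DBMT) channel, whose particles have a fixed finite lifetime. For receivers that do not disturb each other, the secrecy capacity is positive whenever the two distances differ, even with one particle per channel use. We then keep the lifetime fixed and release $M$ particles per channel use at individually chosen times. Against any nearer eavesdropper, and any sufficiently distant one, the secrecy capacity is $\Theta(M^{1/3})$, which is also the order of the capacity without secrecy. In an explicit, possibly empty, open interval of distances just \emph{beyond} the intended receiver, it is only $\Theta((\log M)^3)$. This determines the order at every positive distance except the far end of that interval.
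\end{abstract}

\section{Introduction}

In a molecular timing channel, a message is carried by the instants at which identical particles are released. Under free diffusion the delay of each particle is L\'evy-distributed, with a scale parameter $c$ proportional to the squared distance. Farsad, Murin, Eckford and Goldsmith \cite{far16} made this channel memoryless by giving every particle a finite lifetime, and bounded the capacity of the resulting DBMT channel. Their bounds decrease quickly with the distance. In \cite{far18} they showed that releasing $M$ particles simultaneously, and tuning the lifetime, yields rates that grow polylogarithmically in $M$.

In this work we ask whether \emph{a nearer receiver can learn everything that a farther one can}. Without a lifetime the answer is yes, because the nearer receiver can add the missing part of each delay by itself. With a lifetime, this simulation requires the age of the particle, which is not observed. We make the question quantitative through the secrecy capacity \cite{wyner,ck78} from a transmitter (Alice) to a receiver (Bob) in the presence of an eavesdropper (Eve).

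Secrecy in molecular communication has been considered before. The work \cite{mucchi} studied information leakage and a secure distance for diffusive links. For DBMT channels, \cite{sharma,thesis} used bounds on the capacity of the individual links to evaluate outage and equivocation measures. Poisson wiretap channels were analyzed in \cite{laourine,soltani,labidi} under the assumption that Eve's channel is a degraded version of Bob's. We are not aware of an earlier result that gives a positive secrecy rate against a nearer eavesdropper with the same detector, or the growth of the DBMT secrecy capacity with $M$.

We obtain two results for receivers that do not disturb each other. First, a message can be addressed to a \emph{distance}. With one particle per channel use, a single code of positive rate is decoded by Bob and is secret from an Eve at any one distance, nearer or farther, outside prescribed neighborhoods of zero and of Bob's distance (Theorem~\ref{th:pos}).

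Second, we find the order of the secrecy capacity for a fixed lifetime and $M$ individually timed particles (Theorem~\ref{th:order}). A nearer Eve costs only a constant factor, and the order is $M^{1/3}$. For a farther Eve, the order depends on her delay density at the end of the lifetime. If it is smaller than Bob's, the order is again $M^{1/3}$. If it is larger, the order collapses to $(\log M)^3$, although on average she receives fewer particles than Bob. We do not determine the order in the case of equality.

Several of our tools are borrowed. Most of Alice's particles serve as artificial noise, in the spirit of \cite{goel}. Hypercube perturbations and cube-root rates are classical in monotone density estimation \cite{birge}, and the contrast between polynomial and logarithmic rates is familiar from deconvolution \cite{fan}. Our upper bounds use the covering method of \cite{yb}, which was applied to channels with unordered outputs in \cite{tang,han}.

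Section~\ref{sec:model} describes the model, and Section~\ref{sec:cap} reduces the problem to one channel use. The bounds and the two main theorems are proved in Section~\ref{sec:bounds}. Section~\ref{sec:num} gives a numerical example, and Section~\ref{sec:concl} concludes.

{\bf {\slshape Notation}:} Logarithms are natural, and rates are in nats per second. $H(\cdot)$, $I(\cdot;\cdot)$ and $D(\cdot\|\cdot)$ denote entropy, mutual information and relative entropy. Convolution is written $*$, and $\hat u(\omega)=\int u(x)e^{-i\omega x}dx$. The letters $\kappa$ and $C$ denote positive constants that may change from line to line. They may depend on the lifetime and on the positions of the receivers, but never on $M$ or on the symbol interval.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{The DBMT Wiretap Channel}

A receiver at distance $r>0$, in a medium with diffusion coefficient $d$, has parameter $c=r^2/(2d)$. The time that a particle needs to reach it has the L\'evy density
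\begin{align}
f_c(t)=\sqrt{\frac{c}{2\pi t^3}}\,e^{-c/(2t)},\qquad t>0,
\end{align}
with $f_c(t)=0$ for $t\le0$. Its distribution function is $F_c(t)=\erfc(\sqrt{c/(2t)})$, and its Laplace transform is $e^{-\sqrt{2cs}}$. In particular,
\begin{align}\label{eq:fourier}
|\hat f_c(\omega)|=e^{-\sqrt{c|\omega|}}.
\end{align}
We adopt the following assumptions.
\begin{enumerate}[label={\bf A\arabic*})]
\item Particles are indistinguishable, move independently, and disappear at age $\tau\in(0,\infty)$. This lifetime is denoted by $\tau_n$ in \cite{far16}.
\item A channel use lasts $L=\tau_x+\tau$ seconds, where $\tau_x$ is the symbol interval. Alice releases $M$ particles at times $X=(X_1,\dots,X_M)\in[0,\tau_x]^M$. All clocks are synchronized.
\item\label{as:rx} A receiver with parameter $c$ observes the unordered set
\begin{align}\label{eq:chan}
Y_c=\{X_i+T_i:\ T_i\le\tau\},
\end{align}
where the $T_i$ are i.i.d.\ with density $f_c$. This law is not affected by the other receiver.
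\item Eve occupies one fixed position and knows the code. Alice has private randomness. There is no key and no feedback.
\end{enumerate}
For $M=1$, \eqref{eq:chan} is the channel of \cite{far16}. The delay of a received particle has the sub-probability density $g_c=f_c\mathbf{1}_{(0,\tau]}$. Bob and Eve have parameters $c_B$ and $c_E$, and we abbreviate $f_B=f_{c_B}$, $Y_E=Y_{c_E}$, and so on.

\begin{rem}
In one dimension, \ref{as:rx} is exact for sensors that register each particle once, at its first passage, without absorbing it. If Eve is such a sensor between Alice and Bob, then Bob may be absorbing, and Eve times every particle that he receives before he does. The assumption does not describe an Eve who is screened by an absorbing Bob.
\end{rem}

\begin{rem}\label{rem:exp}
If the particles instead decay at a constant rate $k\ge0$, the delay has sub-density $f_c(t)e^{-kt}$, with Laplace transform $e^{-\sqrt{2c(s+k)}}$. For $c_E<c_B$, Eve can pass each of her arrivals through the channel with parameter $(\sqrt{c_B}-\sqrt{c_E})^2$ and obtain a record with the same law as Bob's. No secret message can then be sent, whatever the release schedule.
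\end{rem}

\subsection{Secrecy Capacity Formulation}

Alice need not know where Eve is. An \emph{eavesdropper set} is a nonempty closed set $\cE\subset[c_0,\infty)$, for some $c_0>0$.

\begin{definition}[Code]
An $(\ell,\mathsf{R},\tau_x)$ code has a message $W$ that is uniform on $\lceil e^{\ell L\mathsf{R}}\rceil$ values, a randomized encoder that maps $W$ to the release times of $\ell$ channel uses, and a decoder that estimates $W$ from $Y_B^\ell$.
\end{definition}

\begin{definition}[Secrecy Capacity]
The rate $\mathsf{R}$ is achievable against $\cE$ if, for some $\tau_x$, there is a sequence of $(\ell,\mathsf{R},\tau_x)$ codes with $\ell\to\infty$ along which the error probability and $\sup_{c\in\cE}I(W;Y_c^\ell)$ both tend to zero. The supremum of these rates is $\Cs(M,\cE)$. The capacity $\mathsf{C}(M)$ is defined in the same way, without the secrecy requirement.
\end{definition}

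The function $c\mapsto f_c(\tau)$ increases on $(0,\tau]$ and then decreases to zero. We define
\begin{align}\label{eq:cstar}
c^*=\max\{c:\ c\,e^{-c/\tau}=c_B\,e^{-c_B/\tau}\}.
\end{align}
If $c_B\ge\tau$, then $c^*=c_B$. Otherwise $c^*>\tau>c_B$, and $(c_B,c^*)$ is the set of parameters for which $f_c(\tau)>f_B(\tau)$.

\section{The Secrecy Capacity of the DBMT Channel}\label{sec:cap}

The next theorem adapts known results on wiretap channels \cite{ck78,hayashi,liang} to our setting. Throughout, $V$ is an auxiliary random variable that affects the outputs only through $X$.

\begin{theorem}\label{th:code}
(a) For every $\tau_x$ and every finite-valued $V$, all nonnegative rates below
\begin{align*}
\frac1L\Big(I(V;Y_B)-\sup_{c\in\cE}I(V;Y_c)\Big)
\end{align*}
are achievable against $\cE$ with that $\tau_x$.

(b) If $\mathsf{R}$ is achievable against each of $\cE_1,\dots,\cE_m$ with a common $\tau_x$, then $\mathsf{R}/m$ is achievable against their union.

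(c) For every $c_E\in\cE$,
\begin{align*}
\Cs(M,\cE)\le\sup_{\tau_x,\,(V,X)}\frac{I(V;Y_B)-I(V;Y_E)}{L}.
\end{align*}
\end{theorem}

\begin{IEEEproof}
(a) Consider first finitely many arbitrary eavesdropper channels. Assign to each message $N$ i.i.d.\ codewords $V^\ell$, one of which is sent at random. Choose $\ell^{-1}\log N$ slightly above the largest $I(V;Z)$, where $Z$ ranges over the eavesdroppers' outputs. Bob decodes reliably when the total rate per channel use is below $I(V;Y_B)$.

Let $\imath$ denote information density. By Jensen's inequality, the leakage averaged over codebooks is at most
\begin{align*}
\E\log\Big(1+\frac{e^{\imath(V^\ell;Z^\ell)}}{N}\Big)\le\frac{(\E e^{s\imath(V;Z)})^\ell}{sN^s},\qquad 0<s\le1.
\end{align*}
Since $\imath(V;Z)$ is bounded above, this vanishes for small $s$. Hence some codebook makes the error probability and all the leakages small.

For a general $\cE$, associate an enhanced output $Z$ with each interval $\cJ$ of parameters. Each particle independently arrives with sub-density $\inf_{\cJ}g_c$, is lost with probability $\inf_{\cJ}(1-F_c(\tau))$, or has its release time disclosed with the remaining probability $\zeta$. For every $c\in\cJ$, we can generate $Y_c$ from $Z$ by drawing the fates of the disclosed particles from the leftover part of their law.

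Let $\Phi$ indicate that some particle is disclosed. As $Z=Y_c$ when $\Phi=0$,
\begin{align*}
I(V;Z)\le I(V;Y_c)+H(\Phi)+M\zeta\log|\mathcal{V}|,
\end{align*}
where $\mathcal{V}$ is the alphabet of $V$. Now $\zeta\to0$ when $\cJ$ shrinks to a point of $(0,\infty)$, and also when $\cJ=(c,\infty)$ with $c\to\infty$. Thus $\cE$ is covered by finitely many intervals that meet it and have arbitrarily small $\zeta$, and the finite case applies.

(b) Write $W$ as the modular sum of independent uniform shares $W_1,\dots,W_m$, and send $W_j$ with the code for $\cE_j$. An Eve in $\cE_j$, even if she is given all the other shares, learns about $W$ only what the $j$th code leaks about $W_j$.

(c) This is the converse of \cite{ck78}. Its proof uses only Fano's inequality and chain rules, which apply here because $I(X;Y_c)$ is bounded for each $\tau_x$ (Lemma~\ref{lem:cap} below).
\end{IEEEproof}

\section{Bounds on the Secrecy Capacity of the DBMT Channel}\label{sec:bounds}

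We begin with two general estimates. We then derive two lower bounds and two upper bounds, and combine them in Section~\ref{sec:main}.

\subsection{Estimating the Mutual Information}

\begin{lemma}\label{lem:cube}
Let $q$ be a probability law, and let $u_1,\dots,u_K$ satisfy $\int u_k\,dq=0$ and $\sum_k|u_k|\le\eps\le1$. Let $V$ be uniform on $\{\pm1\}^K$. Given $V$, let $Z_1,\dots,Z_M$ be i.i.d.\ with law $q_V=(1+\sum_kV_ku_k)q$. If $G_{jk}=\int u_ju_k\,dq$ and $\|G\|$ is the operator norm, then
\begin{align*}
(1-M\|G\|)\tr G\le\frac{2}{M}I(V;Z^M)\le(1+\eps^2)\tr G.
\end{align*}
\end{lemma}

\begin{IEEEproof}
We have $I(V;Z^M)\le M\,\E D(q_V\|q)$. Put $u=\sum_kV_ku_k$. Averaging $(1+u)\log(1+u)$ over $V$ and $-V$ gives
\begin{align*}
\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}\le(1+\eps^2)\frac{u^2}{2}.
\end{align*}
Since $\E\int u^2dq=\tr G$, the upper bound follows.

For the lower bound, let $S_k=\sum_iu_k(Z_i)$. Then
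\begin{align}
I(V;Z^M)&\ge\sum_kI(V_k;Z^M)\label{eq:c1}\\
&\ge\sum_k\E\big[V_kS_k-S_k^2/2\big],\label{eq:c2}
\end{align}
where \eqref{eq:c1} holds because the $V_k$ are independent, and \eqref{eq:c2} follows by bounding $H(V_k|Z^M)$ with the trial posterior $e^{vS_k}/(2\cosh S_k)$ and using $\log\cosh s\le s^2/2$. Finally,
\begin{align*}
\E V_kS_k&=MG_{kk},\\
\E S_k^2&=MG_{kk}+M(M-1)\textstyle\sum_jG_{jk}^2,
\end{align*}
and $\tr G^2\le\|G\|\tr G$.
\end{IEEEproof}

When the release times are i.i.d.\ given $V$, we take $Z_i$ to be the arrival time of particle $i$, or an erasure symbol. The unordered set $Y_c$ is then sufficient for $V$, so $I(V;Y_c)=I(V;Z^M)$.

The next lemma allows arbitrary release times. It is a point process counterpart of the covering bounds in \cite{tang,han}.

\begin{lemma}\label{lem:cover}
Let the input $x$ be a list of at most $M$ release times in $[0,\tau_x]$. Suppose that each particle independently arrives with a delay sub-density $h$ on $(0,\tau]$, where $h\le b$ and $\int h\le p<1$. Put $\Lambda_x(y)=\sum_ih(y-x_i)$. Let $\cN$ be a finite family of bounded nonnegative functions on $[0,L]$ such that, for every $x$, some $\tilde\Lambda\in\cN$ satisfies
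\begin{align*}
\tilde\Lambda\ge\Lambda_x,\qquad\int_0^L\big(\tilde\Lambda^{1/2}-\Lambda_x^{1/2}\big)^2\le\Delta.
\end{align*}
Then, for every input law, the set $Y$ of arrivals satisfies
\begin{align*}
I(X;Y)\le\log|\cN|+2\Delta+\frac{bL}{1-p}.
\end{align*}
\end{lemma}

\begin{IEEEproof}
Fix $x$, and write $\Lambda=\Lambda_x$, $h_i(y)=h(y-x_i)$ and $p_i(y)=\int_0^yh_i\le p$. Let $\xi_i(y)$ indicate that particle $i$ has not arrived before time $y$. For an observer who sees the labels of the arriving particles, the arrivals have intensity
\begin{align*}
\lambda(y)=\sum_i\frac{\xi_i(y)h_i(y)}{1-p_i(y)}\le\frac{\Lambda(y)}{1-p}.
\end{align*}
The $\xi_i(y)$ are independent, so $\E\lambda=\Lambda$ and
\begin{align*}
\Var\lambda=\sum_i\frac{h_i^2p_i}{1-p_i}\le\frac{b\Lambda}{1-p}.
\end{align*}
The intensity $\bar\lambda$ of the unlabeled process is the conditional mean of $\lambda$ given the unlabeled past. It has the same mean and no larger variance.

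Let $P_x$ be the law of $Y$, and let $\Pi_{\tilde\Lambda}$ be the Poisson law with intensity $\tilde\Lambda$. The likelihood formula for point processes \cite[Ch.~VI]{bremaud} gives
\begin{align*}
D(P_x\|\Pi_{\tilde\Lambda})&=\E\int\Big(\bar\lambda\log\frac{\bar\lambda}{\tilde\Lambda}-\bar\lambda+\tilde\Lambda\Big)\\
&=\int\E\,\bar\lambda\log\frac{\bar\lambda}{\Lambda}+\int\Big(\Lambda\log\frac{\Lambda}{\tilde\Lambda}-\Lambda+\tilde\Lambda\Big).
\end{align*}
By $\log s\le s-1$, the first integrand is at most $\Var(\bar\lambda)/\Lambda\le b/(1-p)$. The second integral is at most $2\Delta$, because $2s^2\log s-s^2+1\le2(1-s)^2$ on $[0,1]$. To conclude, use $I(X;Y)\le\sup_xD(P_x\|\Pi)$, where $\Pi$ is the uniform mixture of the laws $\Pi_{\tilde\Lambda}$.
\end{IEEEproof}

\subsection{Lower Bounds}

Because $g_c$ jumps to zero at $\tau$, fine detail in the release density reappears in the arrival density exactly $\tau$ seconds later, with amplitude proportional to $f_c(\tau)$. Our first scheme releases a jamming burst $t$ seconds before this echo. The resulting signal-to-noise ratio is proportional to
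\begin{align}\label{eq:gamma}
\Gamma_t(c)=\frac{f_c(\tau)^2}{f_c(t)}=\frac{t^{3/2}\sqrt c}{\sqrt{2\pi}\,\tau^3}\exp\Big(\frac{c}{2t}-\frac c\tau\Big).
\end{align}
For $t=\tau/2$, it \emph{increases} linearly with the distance.

\begin{lemma}\label{lem:edge}
Let the eavesdropper set $\cE$ be contained in $(0,c_B)$ or in $(c^*,\infty)$. Then, for all $M\ge1$, the rate $\kappa M^{1/3}$ is achievable against $\cE$ with $\tau_x=\tau$.
\end{lemma}

\begin{IEEEproof}
We first choose $t\in(0,\tau)$ such that
\begin{align}\label{eq:gap}
\bar\Gamma\triangleq\sup_{c\in\cE}\Gamma_t(c)<\Gamma_t(c_B)\triangleq\Gamma_B.
\end{align}
If $\cE\subset(0,c_B)$, take $t=\tau/2$. Otherwise $c_1=\min\cE>c^*\ge\tau$. As $t\uparrow\tau$, we have $\Gamma_t(c)\to f_c(\tau)$, and the mode $(2/\tau-1/t)^{-1}$ of $\Gamma_t$ tends to $\tau$. Hence, for $t$ near $\tau$, $\Gamma_t$ decreases on $[c_1,\infty)$ and $\Gamma_t(c_1)<\Gamma_t(c_B)$.

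\emph{The input.} Let $\eps\in(0,1)$ satisfy $\eps t<\tau-t$. Divide $[0,\eps t]$ into $K$ equal cells. Let $\nu_k$ equal $\eps/t$ on the first half of cell $k$, $-\eps/t$ on its second half, and zero elsewhere. Let $V$ be uniform on $\{\pm1\}^K$. Given $V$, the release times are i.i.d., with an atom of mass $1-\eps$ at $\tau-t$ and density $1/t+\sum_kV_k\nu_k$ on $[0,\eps t]$.

Averaged over $V$, the arrival time of one particle has sub-density
\begin{align*}
q(y)=(1-\eps)g_c(y-\tau+t)+\frac1t\int_0^{\eps t}g_c(y-x)\,dx.
\end{align*}
Lemma~\ref{lem:cube} applies with $u_k=(g_c*\nu_k)/q$, and $u_k=0$ at the erasure symbol. Its matrix $G=G_c$ is the Gram matrix of the functions $g_c*\nu_k$ in the norm $\|v\|_q^2=\int v^2/q$.

Let $N_k(x)=\int_0^x\nu_k$, a tent supported on cell $k$. Then $\int N_k^2=A/K$, where $A=\eps^5t/(12K^2)$. Integration by parts gives $g_c*\nu_k=e_k+r_k$, with
\begin{align*}
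e_k(y)&=-f_c(\tau)N_k(y-\tau),\\
r_k(y)&=\int_0^\tau f_c'(s)N_k(y-s)\,ds.
\end{align*}

\emph{The echo terms.} The $e_k$ live on disjoint subintervals of $[\tau,\tau+\eps t]$. Since $s^{3/2}f_c(s)$ increases in $s$, on this interval
\begin{align}\label{eq:qlow}
q\ge(1-\eps)(1+\eps)^{-3/2}f_c(t)\quad\text{for all }c.
\end{align}
For $c=c_B$, the supremum of $q$ on this interval tends to $f_B(t)$ as $\eps\to0$. By \eqref{eq:gap}, we can fix $\gamma\in(0,1)$ with $(1-\gamma)(\Gamma_B-\gamma)>(1+\gamma)(\bar\Gamma+\gamma)$. We can then fix $\eps\le\sqrt\gamma$ so that, for every $K$,
\begin{align}
\textstyle\sum_k\|e_k\|_q^2&\ge A(\Gamma_B-\gamma/2),&&c=c_B,\label{eq:eB}\\
\textstyle\sum_k\|e_k\|_q^2&\le A(\bar\Gamma+\gamma/2),&&c\in\cE.\label{eq:eE}
\end{align}

\emph{The remainders.} With $z=c/(2s)$,
\begin{align}\label{eq:J}
\frac{f_c'(s)^2}{f_c(s)}=\frac{8z^{7/2}(z-3/2)^2e^{-z}}{\sqrt\pi\,c^3}\le C,
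\end{align}
uniformly in $s>0$ and $c\in\cE\cup\{c_B\}$. The Cauchy--Schwarz inequality therefore gives
\begin{align*}
r_k(y)^2\le\frac{CA}{K}\int_{\text{cell }k}g_c(y-x)\,dx.
\end{align*}
These integrals sum to at most $t\,q(y)$, and $q$ vanishes outside $[0,2\tau]$. Hence
\begin{align}\label{eq:r}
\textstyle\sum_k\|r_k\|_q^2\le CA/K.
\end{align}

\emph{The rate.} By \eqref{eq:eB}, \eqref{eq:eE}, \eqref{eq:r} and the triangle inequality, for all large $K$ we have $\tr G_B\ge A(\Gamma_B-\gamma)$ and $\sup_{\cE}\tr G_c\le A(\bar\Gamma+\gamma)$. Since the $e_k$ are orthogonal,
\begin{align*}
\|G_B\|^{1/2}\le\max_k\|e_k\|_q+\Big(\sum_k\|r_k\|_q^2\Big)^{1/2}\le CK^{-3/2},
\end{align*}
where the last step uses \eqref{eq:qlow} and \eqref{eq:r}. Take $K=\lceil K_0M^{1/3}\rceil$, with $K_0$ a constant so large that the trace bounds hold and $M\|G_B\|\le\gamma$. Lemma~\ref{lem:cube} yields
\begin{align*}
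I(V;Y_B)-\sup_{c\in\cE}I(V;Y_c)\ge\kappa MA\ge\kappa M^{1/3},
\end{align*}
and Theorem~\ref{th:code}(a) completes the proof.
\end{IEEEproof}

The second scheme drowns the echo at both receivers. It signals through the early arrivals, at frequencies that survive diffusion to Bob but not to Eve.

\begin{lemma}\label{lem:front}
Let $c_B<c_1\le c_2$. For all large $M$, the rate $\kappa(\log M)^3$ is achievable against $[c_1,c_2]$ with $\tau_x=\tau$.
\end{lemma}

\begin{IEEEproof}
Put $n=\lceil\log M\rceil$, $\sigma=\tau/8$ and $\eps=M^{-1/2}$. Call a quantity \emph{negligible} if it is $O(e^{-an})$ for every $a$, uniformly in all indices.

\emph{The input.} Let $\psi$ be $\mathbf{1}_{[\sigma,2\sigma]}$ convolved $n$ times with the uniform density on $[0,\sigma/n]$. Then $\psi$ is supported on $[\sigma,3\sigma]$, $\hat\psi(0)=\sigma$, and $\hat\psi$ vanishes at the nonzero multiples of $2\pi/\sigma$. For $0\le j\le n$,
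\begin{align}\label{eq:psi}
\|\psi^{(j)}\|_\infty\le\Big(\frac{2n}{\sigma}\Big)^j,\qquad|\hat\psi(\omega)|\le\sigma\Big(\frac{2n}{\sigma|\omega|}\Big)^n.
\end{align}

Fix $c_B<b_1<b_2<c_1$, and define $\gamma>0$ by $\sqrt{c_B/b_1}=1-8\gamma$. Let $\omega_1,\dots,\omega_K$ be the multiples of $2\pi/\sigma$ in $[n^2/(16b_2),n^2/(16b_1)]$, so that $K=\Theta(n^2)$. Let $Q=\lceil e^{\gamma n}\rceil$, let $V_1,\dots,V_K$ be i.i.d.\ uniform on $\{1/Q,2/Q,\dots,1\}$, and set
\begin{align*}
u_V(x)=\frac{\psi(x)}{K}\sum_kV_k\cos(\omega_kx).
\end{align*}
Then $|u_V|\le1$, $\int u_V=0$ and $\hat u_V(\omega_k)=\sigma V_k/(2K)$. Given $V$, the release times are i.i.d., with an atom of mass $1-\eps$ at $4\sigma$ and density $\eps(1+u_V)/(3\sigma)$ on $[0,3\sigma]$.

\emph{Eve.} Let $c\in[c_1,c_2]$. Let $q_V$ be the arrival sub-density of one particle, and let $q$ be the same with $u_V$ replaced by zero. Their difference is $\eps(u_V*g_c)/(3\sigma)$, which has integral zero and is supported on $[\sigma,\tau+3\sigma]$. On $[\sigma,\tau]$ we have $q\ge\kappa\eps$ and $u_V*g_c=u_V*f_c$. On $[\tau,\tau+3\sigma]$ the atom gives $q\ge\kappa$. Bounding relative entropy by the $\chi^2$ divergence,
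\begin{align*}
I(V;Y_c)\le CM\eps\max_V\|u_V*f_c\|_2^2+CM\eps^2.
\end{align*}

For $|\omega|\ge n^2/(16c_1)$, \eqref{eq:fourier} gives $|\hat f_c(\omega)|^2\le e^{-n/2}$. For smaller $|\omega|$ we have $|\omega\pm\omega_k|\ge\kappa n^2$, so $\hat u_V(\omega)$ is negligible by \eqref{eq:psi}. Parseval's identity gives $\|u_V*f_c\|_2^2\le Ce^{-n/2}$, and therefore $I(V;Y_c)\le C$.

\emph{Bob.} Let $S_k$ be the sum of $e^{-i\omega_ky}$ over the arrivals $y<4\sigma$. Particles from the atom do not contribute, so $\Var(S_k|V)\le M\eps\le e^{n/2}$. Up to an additive term that does not depend on $V$, the conditional mean of $S_k$ is
\begin{align}\label{eq:mean}
\frac{M\eps}{3\sigma}\int_0^{4\sigma}(u_V*f_B)(y)e^{-i\omega_ky}dy.
\end{align}

The function $f_B$ is analytic in the right half-plane, where $|f_B(s)|\le C|s|^{-3/2}$. Cauchy's estimate gives $|f_B^{(j)}(s)|\le Cj!(2/\sigma)^js^{-3/2}$ for real $s\ge\sigma$. For $y\ge4\sigma$, we integrate $\psi(x)f_B(y-x)\cos(\omega_kx)$ by parts $n$ times in $x$ and use \eqref{eq:psi} to get
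\begin{align*}
|(u_V*f_B)(y)|\le Cy^{-3/2}\max_k\Big(\frac{4n}{\sigma\omega_k}\Big)^n.
\end{align*}
The integral in \eqref{eq:mean} can thus be extended to infinity with negligible error, after which \eqref{eq:mean} equals $M\eps V_k\hat f_B(\omega_k)/(6K)$.

By \eqref{eq:fourier}, $|\hat f_B(\omega_k)|\ge e^{-n/4+2\gamma n}$. Distinct values of $V_k$ therefore give means at least $\kappa e^{n/4+\gamma n}/K$ apart. By Chebyshev's inequality and a union bound, nearest-point decoding recovers all the $V_k$ except with probability $CK^3e^{-2\gamma n}\to0$. Fano's inequality gives $I(V;Y_B)\ge(1-o(1))K\log Q\ge\kappa n^3$, and Theorem~\ref{th:code}(a) applies.
\end{IEEEproof}

\subsection{Upper Bounds}

\begin{lemma}\label{lem:cap}
Fix $c>0$. For all $M\ge1$, all $\tau_x$ and all input laws, $I(X;Y_c)\le CLM^{1/3}$.
\end{lemma}

\begin{IEEEproof}
We use Lemma~\ref{lem:cover} with $h=g_c$ and $p=F_c(\tau)$. By the identity in \eqref{eq:J}, $\sqrt{f_c}$ is Lipschitz, with some constant $\beta$. The only jump of $g_c$ is downward, so $\sqrt{g_c(s+v)}\le\sqrt{g_c(s)}+\beta v$ for $v\ge0$. Minkowski's inequality then gives
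\begin{align*}
\sqrt{\Lambda_x(y+v)}\le\sqrt{\Lambda_x(y)}+\beta\sqrt M\,v.
\end{align*}
As $\Lambda_x(0)=0$, the function $\beta\sqrt M\,y-\sqrt{\Lambda_x(y)}$ is nondecreasing on $[0,L]$, with values in $[0,\beta\sqrt ML]$.

By \cite[Thm.~2.7.5]{vdv}, for any probability measure, the monotone functions with values in $[0,1]$ are covered by $e^{C/\delta}$ brackets of $L^2$ width $\delta$, where $C$ is universal. Apply this to the uniform measure on $[0,L]$. After rescaling, the lower ends of the brackets give upper bounds on $\sqrt{\Lambda_x}$, and hence a family $\cN$ with $\log|\cN|\le C/\delta$ and $\Delta=\delta^2\beta^2ML^3$. Choose $\delta=\tau M^{-1/3}/L$.
\end{IEEEproof}

We next show that an Eve in $(c_B,c^*)$ can reproduce Bob's echo exactly, by deleting some of her arrivals and moving a few others slightly \emph{earlier}. The part of his signal that she cannot reproduce is smooth, and carries little information.

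\begin{lemma}\label{lem:sim}
Let $c_B<c_E<c^*$. For all large $M$, all $\tau_x$ and all $(V,X)$,
\begin{align*}
I(V;Y_B)-I(V;Y_E)\le CL(\log M)^3.
\end{align*}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: Matching the densities near $\tau$.} Put $\theta=f_B(\tau)/f_E(\tau)<1$ and $\varphi=f_B-\theta f_E$. The ratio
\begin{align*}
\frac{\varphi(t)}{f_B(t)}=1-\theta\sqrt{c_E/c_B}\,e^{-(c_E-c_B)/(2t)}
\end{align*}
has a negative derivative and vanishes at $\tau$. Consider the Volterra equation
\begin{align*}
f_E(\tau)a(u)-\int_0^ua(v)f_E'(\tau-u+v)\,dv=-\varphi'(\tau-u).
\end{align*}
Its data are analytic in the disc $|u|<\tau$. Picard iteration converges locally uniformly there to an analytic solution $a$, and $a(0)=-\varphi'(\tau)/f_E(\tau)>0$. Integrating the equation gives
\begin{align}\label{eq:volt}
\int_0^ua(v)f_E(\tau-u+v)\,dv=\varphi(\tau-u).
\end{align}
Fix $u_0\in(0,\tau/2)$ such that $a>0$ on $[0,u_0]$. Note that $\varphi\ge\kappa f_B$ on $(0,\tau-u_0]$.

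Let $n=\lceil\log M\rceil$, $t_1=c_E/(6n)$ and $\eta=(c_E-c_B)/(6n)$. Let $\chi$ be $\mathbf{1}_{(-\infty,\eta/2]}$ convolved $n$ times with the uniform density on $[0,\eta/(2n)]$. Then $0\le\chi\le1$, with $\chi=1$ up to $\eta/2$ and $\chi=0$ from $\eta$ on. Moreover, $\|\chi^{(j)}\|_\infty\le(4n/\eta)^j\le(Cn^2)^j$ for $j\le n$.

Set $k=a\chi$ on $[0,\eta]$, and $k=0$ elsewhere. For large $M$ we have $\eta<u_0$, $t_1<\tau-u_0$, $\theta+\int k\le1$, and
\begin{align}\label{eq:early}
\sup_{t\le t_1}f_E(t)\le Cn^{3/2}e^{-3n}\le M^{-2}.
\end{align}

\emph{Step 2: Eve's processing.} A genie tells Eve the set $S\subset\{1,\dots,M\}$ of the ranks of her arrivals whose delay was at most $t_1$. By \eqref{eq:early}, $\Pr\{S\ne\emptyset\}\le C/M$, so
\begin{align*}
H(S)\le\log2+\Pr\{S\ne\emptyset\}\,M\log2\le C.
\end{align*}
Eve deletes these arrivals. Each of the others is independently kept in place with probability $\theta$, moved earlier by an amount $v$ with sub-density $k(v)$, or deleted. Call the result $Y'$. Every particle contributes to $Y'$ independently, with delay sub-density
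\begin{align}\label{eq:g1}
\tilde g(t)=\theta g^\flat(t)+\int k(v)g^\flat(t+v)\,dv,
\end{align}
where $g^\flat=f_E\mathbf{1}_{(t_1,\tau]}$.

We claim that $h\triangleq g_B-\tilde g\ge0$. Since $\eta<t_1$, $h$ vanishes outside $(0,\tau]$. If $0\le v\le\eta$ and $t+v>t_1$, then $t/(t+v)\ge1-\eta/t_1=c_B/c_E$, which implies $f_E(t+v)\le\sqrt{c_E/c_B}\,f_B(t)$. Hence, on $(0,\tau-u_0]$ and for large $M$,
\begin{align*}
h\ge\varphi-C\eta f_B\ge(\kappa-C\eta)f_B\ge0.
\end{align*}
For the remaining range, let $m=a(1-\chi)$ on $[0,u_0]$, and $m=0$ on the negative axis. By \eqref{eq:volt}, for all $u\le u_0$,
\begin{align}\label{eq:hedge}
h(\tau-u)=\int_0^{u_0}m(u-s)f_E(\tau-s)\,ds\ge0.
\end{align}

\emph{Step 3: Completing Bob's output.} Let $\tilde p=\int\tilde g\le F_B(\tau)$. Let $X''$ list the release times of the particles that do not contribute to $Y'$. Send these particles independently through the delay sub-density $h/(1-\tilde p)$, and call the output $Y''$. This sub-density is bounded by a constant and has mass at most $F_B(\tau)<1$.

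Since $\tilde g+h=g_B$, the set $Y'\cup Y''$ has the law of $Y_B$ given $(V,X)$. Therefore
\begin{align}
I(V;Y_B)&\le I(V;Y')+I(V,Y';Y'')\nonumber\\
&\le I(V;Y_E)+H(S)+I(X'';Y''),\label{eq:chain}
\end{align}
where \eqref{eq:chain} follows from the Markov chains $V\leftrightarrow(Y_E,S)\leftrightarrow Y'$ and $(V,Y')\leftrightarrow X''\leftrightarrow Y''$.

\emph{Step 4: Smoothness of the residual.} Define $h_0$ as $h$, but with $g_E$ in place of $g^\flat$ in \eqref{eq:g1}. By \eqref{eq:early}, $|h-h_0|\le M^{-2}$. We show that, on the whole line,
\begin{align}\label{eq:deriv}
\|h_0^{(j)}\|_\infty\le C(C_0n^2)^j,\qquad0\le j\le n,
\end{align}
for some constant $C_0$. The derivative of order $n$ is understood in the weak sense.

For $t<\tau-\eta$ we have $h_0(t)=\varphi(t)-\int k(v)f_E(t+v)\,dv$. The bound holds there, because Fourier inversion and \eqref{eq:fourier} give
\begin{align*}
\|f_c^{(j)}\|_\infty\le\frac{2(2j+1)!}{\pi c^{j+1}}\le\frac{2(9n^2)^j}{\pi c^{j+1}}.
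\end{align*}
For $t>\tau-u_0$, $h_0=h$ is given by \eqref{eq:hedge}. The function $m$ vanishes up to $\eta/2$, and $|a^{(j)}|\le C^{j+1}j!$ on $[0,u_0]$. Leibniz's rule gives $|m^{(j)}|\le C(Cn^2)^j$ on $(-\infty,u_0]$, so the bound holds there too. The two ranges overlap, which proves \eqref{eq:deriv}.

\emph{Step 5: Covering.} For any value of $X''$, the mean intensity $\Lambda$ of $Y''$ is within $C$ of a function $\Lambda_0$ that satisfies $\|\Lambda_0^{(j)}\|_\infty\le CM(C_0n^2)^j$ for $j\le n$. Cover $[0,L]$ by at most $CnL$ intervals of length $1/(e^2C_0n)$. On each of them, expand $\Lambda_0$ to degree $n-1$, in a variable rescaled to $[0,1]$.

The $j$th coefficient has modulus at most $CM(n/e^2)^j/j!\le CMe^n$. The remainder is at most $CM(n/e^2)^n/n!\le CMe^{-n}\le C$. Rounding each coefficient to a multiple of $1/n$ adds an error of at most $1$, and leaves at most $e^{Cn^2}$ polynomials per interval.

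Adding a constant to these piecewise polynomials, and taking positive parts, gives a family $\cN$ with $\log|\cN|\le Cn^3L$. For each $\Lambda$ it contains a function with $\Lambda\le\tilde\Lambda\le\Lambda+C$. Since $(\tilde\Lambda^{1/2}-\Lambda^{1/2})^2\le\tilde\Lambda-\Lambda$, Lemma~\ref{lem:cover} applies with $\Delta=CL$. It gives $I(X'';Y'')\le Cn^3L$, and \eqref{eq:chain} completes the proof.
\end{IEEEproof}

\subsection{Positivity and Growth of the Secrecy Capacity}\label{sec:main}

We can now answer the question posed in the introduction. Both theorems assume A1)--A4), with $\tau$, $c_B$ and the eavesdropper set $\cE$ fixed.

\begin{theorem}\label{th:pos}
For every $M\ge1$, we have $\Cs(M,\cE)>0$ if and only if $c_B\notin\cE$.
\end{theorem}

\begin{IEEEproof}
If $c_B\in\cE$, Fano's inequality excludes every positive rate. Otherwise $\cE$ splits into two closed parts, one below $c_B$ and one above it, either of which may be empty. Lemma~\ref{lem:edge} gives a positive rate against the lower part.

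For the upper part, let $V$ be a fair bit, and release all the particles at time $V\tau$. This creates an erasure channel with
\begin{align*}
I(V;Y_c)=\big(1-(1-F_c(\tau))^M\big)\log2,
\end{align*}
which is strictly decreasing in $c$. Theorem~\ref{th:code}(a) gives a positive rate. Both schemes have $\tau_x=\tau$, so Theorem~\ref{th:code}(b) combines them.
\end{IEEEproof}

\begin{theorem}\label{th:order}
Let $c_B\notin\cE$, and let $c^*$ be given by \eqref{eq:cstar}. As $M\to\infty$, we have $\mathsf{C}(M)=\Theta(M^{1/3})$ and
\begin{align*}
\Cs(M,\cE)=\begin{cases}\Theta(M^{1/3}),&\cE\cap[c_B,c^*]=\emptyset,\\[2pt]
\Theta((\log M)^3),&\cE\cap(c_B,c^*)\ne\emptyset.\end{cases}
\end{align*}
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{lem:cap} and Fano's inequality give $\Cs(M,\cE)\le\mathsf{C}(M)\le CM^{1/3}$. In the first case, apply Lemma~\ref{lem:edge} to the parts of $\cE$ below $c_B$ and above $c^*$, and combine them by Theorem~\ref{th:code}(b). Applied to the set $\{c_B/2\}$, the same lemma shows that $\mathsf{C}(M)\ge\kappa M^{1/3}$.

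In the second case, the upper bound follows from Theorem~\ref{th:code}(c) and Lemma~\ref{lem:sim}. For the lower bound, split $\cE$ into its parts in $(0,c_B)$, $(c_B,2c^*]$ and $[2c^*,\infty)$. Apply Lemma~\ref{lem:front} to the middle part and Lemma~\ref{lem:edge} to the other two, and use Theorem~\ref{th:code}(b).
\end{IEEEproof}

\begin{rem}\label{rem:end}
Theorem~\ref{th:order} leaves one case open, namely $c_B<\tau$ and $\cE\cap[c_B,c^*]=\{c^*\}$. There $\theta=1$, so the processing in Lemma~\ref{lem:sim} has no probability left for moving arrivals. In this case our proofs give only $\kappa(\log M)^3\le\Cs(M,\cE)\le CM^{1/3}$ for large $M$.
\end{rem}

\section{Numerical Results}\label{sec:num}

We illustrate \eqref{eq:cstar} with the value $d=600\ \mu\mathrm{m}^2/\mathrm{s}$ quoted in \cite{far16} for glucose in water, and with $\tau=1$~s. Table~\ref{tab:r} lists the distances at which Eve reduces the secrecy capacity to order $(\log M)^3$. The interval shrinks as Bob moves away from Alice, and it disappears when his distance reaches $\sqrt{2d\tau}\approx34.6\ \mu$m. From there on, the order is $M^{1/3}$ against an Eve at any positive distance other than his own.

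\begin{table}[h]
\centering
\caption{Distances of Eve at which the order is $(\log M)^3$}
\label{tab:r}
\begin{tabular}{cccc}
\hline
Bob [$\mu$m]&$c_B$ [s]&$c^*$ [s]&Eve [$\mu$m]\\
\hline
10&0.083&3.94&$(10,\,68.8)$\\
20&0.333&2.24&$(20,\,51.8)$\\
30&0.750&1.30&$(30,\,39.5)$\\
50&2.083&2.083&none\\
\hline
\end{tabular}
\end{table}

The table concerns orders of growth only. We have not optimized the constants in the lower bounds, and the rates that they guarantee for moderate $M$ can be very small.

\section{Conclusions}\label{sec:concl}

A fixed particle lifetime, introduced in \cite{far16} to separate consecutive channel uses, also destroys the ordering of receivers by distance. For receivers that do not disturb each other, we showed that the secrecy capacity of the DBMT channel is positive for any two distinct distances. With $M$ individually timed particles, it has the full order $M^{1/3}$ when Eve is outside $[c_B,c^*]$, and the order $(\log M)^3$ when she is in the interior of this interval. The order at the endpoint $c^*$, the leading constants, and the case of colluding eavesdroppers remain open.

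\end{document}
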